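\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\rate}{\mathcal{R}_n}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\bn}{\bar n}

\title{Sharp Convergence Rates for the Robust Partial $p$-Wasserstein Metric\\ at Every Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raghvendra, Shirzadian, and Zhang introduced the robust partial $p$-Wasserstein (RPW) metric. They proved that $n$ samples in $\mathbb{R}^d$ determine it with error $\tilde O(n^{-1/\sigma})$, where $\sigma=\max\{d,\,d+2-d/p\}$. We show that for every $p>1$ and every pair of distinct distributions, the convergence is polynomially faster. For $p=d=2$ the rate improves from $n^{-1/3}$ to $n^{-1/2}$. For the L\'evy-Prokhorov distance ($p=\infty$) it improves from $n^{-1/(d+2)}$ to $n^{-2/(d+3)}$. More generally, for all $d\ge1$ and $p\in[1,\infty]$, we determine the worst-case error of the empirical RPW distance as a joint function of the sample size, the true distance, and the robustness parameter $k=O(1)$. The upper and lower bounds match up to constants, except when $d=2p$ or when $d=4$ and $2\le p<\infty$, where they differ by a factor $\log n$. We also show that no estimator can improve on our rate by more than a factor $\log n$.
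\end{abstract}

\section{Introduction}
Let $\mu$ and $\nu$ be probability distributions on a compact set $\X\subset\mathbb{R}^d$ of diameter at most $1$. A \emph{partial transport plan} is a nonnegative measure $\gamma$ on $\X\times\X$ whose marginals are dominated by $\mu$ and $\nu$. Its cost $w_p(\gamma)$ is the $L^p(\gamma)$-norm of the Euclidean distance $|x-y|$. The least cost of a plan of mass $\alpha$ is denoted by $W_{p,\alpha}(\mu,\nu)$, so that $W_p=W_{p,1}$ is the $p$-Wasserstein distance. \citet{RSZ} defined the \emph{$(p,k)$-RPW distance}
\[
\Pi_{p,k}(\mu,\nu)=\min\{\varepsilon\in[0,1] : W_{p,1-\varepsilon}(\mu,\nu)\le k\varepsilon\}
\]
and proved that it is a metric that is stable under outliers.

In practice one sees only the empirical distributions $\mu_n$ and $\nu_n$ of $n$ samples. For constant $k>0$, Theorem~3.7 of \citet{RSZ} states that, with high probability,
\begin{equation}\label{eq:old}
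|\Pi_{p,k}(\mu_n,\nu_n)-\Pi_{p,k}(\mu,\nu)|=\tilde O(n^{-1/\sigma}),\qquad \sigma=\max\{d,\ d+2-d/p\}.
\end{equation}
For $p\le d/2$ this is inherited from the Wasserstein bounds of \citet{FG}, and for $p=\infty$ the exponent goes back to \citet{Dudley}. The proof bounds the left side by $\Pi_{p,k}(\mu,\mu_n)+\Pi_{p,k}(\nu,\nu_n)$. It therefore charges as much for estimating one number as for learning both distributions.

For $W_p$, this use of the triangle inequality is known to be wasteful. \citet{Chizat}, \citet{MNW}, and \citet{HSM} obtained faster rates when $\mu\ne\nu$. Recently, \citet{KW} determined, up to logarithms, how the minimax error for $W_p$ with $p<\infty$ depends on the separation $W_p(\mu,\nu)$. Theirs is the closest work to ours. These results do not determine the error of RPW. There, the samples decide how much mass is left behind and which mass it is. Moreover, the Wasserstein rates deteriorate without limit as $p\to\infty$. Empirical partial transport was studied at a fixed trimming level by \citet{dBM}, and the estimation of the $0$--$1$ transport cost related to $p=\infty$ was studied by \citet{Jog}. This leaves the following question.

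\medskip
\emph{How accurately do $n$ samples determine the RPW distance between two distributions that are at distance $\delta$?}

\paragraph{Our Results:} Set
\[
q=d\Big(1-\frac1p\Big),\quad D=\max\{d,q+1\},\quad \beta=\min\Big\{\frac12,\frac pd,\frac2d\Big\},\quad \bn=nk^d,\quad \rho=\bn^{-1/\sigma}.
\]
Thus $\sigma=\max\{d,q+2\}$, and $\rho$ is the rate in~\eqref{eq:old}. For $\delta\ge\rho$, we show that the answer is
\begin{equation}\label{eq:rate}
\rate(\delta)=\begin{cases}
\delta\,(\bn\delta^{q+2})^{-1/2}+\delta\,(\bn\delta^{D})^{-\beta}, & p<\infty,\\[2pt]
\delta\,(\bn\delta^{d+2})^{-2/(d+3)}, & p=\infty.
\end{cases}
\end{equation}
Table~\ref{tab} lists the regimes. Call $(d,p)$ \emph{critical} if $d=2p$, or if $d=4$ and $2\le p<\infty$. In the critical cases our upper bounds carry an additional factor $\log n$.
\begin{itemize}
\item \emph{Faster Convergence:} The empirical distance has expected error $O(\rate(\delta))$, where $\delta=\max\{\Pi_{p,k}(\mu,\nu),\rho\}$. This is always $O(\rho)$, which removes the logarithms from~\eqref{eq:old} in the non-critical cases. For fixed $\mu\ne\nu$ and fixed $k$, it is $O(n^{-\beta})$ if $p<\infty$ and $O(n^{-2/(d+3)})$ if $p=\infty$. These exponents exceed $1/\sigma$ for every $d\ge1$ and $p>1$. See Theorem~\ref{thm:upper}.
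\item \emph{Sharpness:} For every $\delta$ between $\rho$ and a constant, some pair at distance $\Theta(\delta)$ has expected error $\Omega(\rate(\delta))$. See Theorem~\ref{thm:lower}(a).
\item \emph{Near-Optimality among All Estimators:} Every estimator has error $\Omega(\rate(\delta)/\log n)$ on some such pair, even if it is given $\nu$. In particular, no estimator improves the exponent in~\eqref{eq:old} uniformly over all pairs. See Theorem~\ref{thm:lower}(b).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Regime & Bound~\eqref{eq:old}, up to logarithms & Order of $\rate(\delta)$\\
\midrule
$d\le 2\min\{p,2\}$, $p<\infty$ & $n^{-1/(q+2)}$ & $n^{-1/2}\delta^{-q/2}$\\
$d>2p$ & $n^{-1/d}$ & $n^{-\min\{p,2\}/d}\,\delta^{1-\min\{p,2\}}$\\
$d>4$, $d/2\le p\le d$ & $n^{-1/(q+2)}$ & $n^{-1/2}\delta^{-q/2}+n^{-2/d}\delta^{-1}$\\
$d>4$, $d<p<\infty$ & $n^{-1/(q+2)}$ & $n^{-1/2}\delta^{-q/2}+n^{-2/d}\delta^{-1-2/d+2/p}$\\
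$p=\infty$ & $n^{-1/(d+2)}$ & $n^{-2/(d+3)}\delta^{-(d+1)/(d+3)}$\\
\bottomrule
\end{tabular}
\caption{Rates at separation $\delta\ge\rho$, for constant $k$.}\label{tab}
\end{table}

\subsection{Notations.}
Fix $d\ge1$, $p\in[1,\infty]$, and $k_0\ge1$. Throughout, $0<k\le k_0$ and $\bn\ge1$. The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $p$, and $k_0$. The two samples are i.i.d.\ and independent of each other. We write $\Pi=\Pi_{p,k}$ and $\hP=\Pi(\mu_n,\nu_n)$. Let $\ell=\log(en)$ if $(d,p)$ is critical and $\ell=1$ otherwise. For $\rho\le\delta\le1$ we have $\bn\delta^j\ge1$ whenever $0\le j\le\sigma$. It follows from~\eqref{eq:rate} that
\begin{equation}\label{eq:facts}
n^{-1/2}\lesssim\rate(\delta)\le2\delta,\qquad \rate(\rho)\ge\rho .
\end{equation}

\section{The Empirical RPW Distance}\label{sec:basic}
By the definition of $\Pi$, if a partial plan $\gamma$ between $\mu$ and $\nu$ leaves mass $U$ untransported, then
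\begin{equation}\label{eq:plan}
\Pi(\mu,\nu)\le\max\{U,\ w_p(\gamma)/k\}.
\end{equation}
In particular, $\Pi(\mu,\nu)\le\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. Since $\Pi$ is a metric \citep[Theorem~2.1]{RSZ}, it is $1$-Lipschitz in each argument with respect to total variation. The next lemma shows that any error beyond order $n^{-1/2}$ comes from an upward bias of $\hP$.

\begin{lemma}\label{lem:basic}
We have $\operatorname{Var}\hP\le 1/(2n)$ and $\Pr[|\hP-\E\hP|\ge\sqrt{t/n}]\le2e^{-t}$ for all $t>0$. Moreover,
\[
\Pi(\mu,\nu)\le\E\hP+3n^{-1/2}.
\]
The same statements hold with $\Pi(\mu,\nu_n)$ in place of $\hP$.
\end{lemma}
The proof uses the convexity of the sublevel sets of $\Pi$ and is given in Appendix~\ref{app:basic}.

\section{Robustness to Sampling Discrepancies}\label{sec:upper}
Our main result is the following.

\begin{theorem}\label{thm:upper}
Let $\mu$ and $\nu$ be any distributions on $\X$, and let $\delta=\max\{\Pi(\mu,\nu),\rho\}$. Then
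\[
\E|\hP-\Pi(\mu,\nu)|\le C\ell\,\rate(\delta).
\]
For every $t>0$, with probability at least $1-2e^{-t}$, we have $|\hP-\Pi(\mu,\nu)|\le C\ell\,\rate(\delta)+\sqrt{t/n}$. In addition, $\E\,\Pi(\mu,\mu_n)\le C\ell\rho$.
\end{theorem}

We deduce the theorem from a bound on the upward bias.

\begin{lemma}\label{lem:bias}
In the setting of Theorem~\ref{thm:upper}, suppose that $p>1$ or $\mu=\nu$. Then $\E\hP\le\delta+C\ell\,\rate(\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu_n'$ be an independent copy of $\mu_n$. Apply Lemma~\ref{lem:basic} conditionally on $\mu_n$, and then Lemma~\ref{lem:bias} with $\mu=\nu$. By~\eqref{eq:facts},
\[
\E\,\Pi(\mu_n,\mu)\le\E\,\Pi(\mu_n,\mu_n')+3n^{-1/2}\lesssim\ell\rho .
\]
By Lemma~\ref{lem:basic} and~\eqref{eq:facts}, it remains to show that $\E\hP-\Pi(\mu,\nu)\lesssim\ell\,\rate(\delta)$. For $p>1$ this follows from Lemma~\ref{lem:bias}, because either $\delta=\Pi(\mu,\nu)$ or $\delta=\rho\le\rate(\delta)$. For $p=1$, one of the two terms in~\eqref{eq:rate} equals $\rho$ for every $\delta$. So the triangle inequality and the last display suffice.
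\end{proof}

We now prove Lemma~\ref{lem:bias}. Since $\hP\le1$, we may assume $\delta<1$. Let $w=k\delta$, and let $\gamma$ be a cheapest partial plan of mass $1-\delta$ between $\mu$ and $\nu$. Then $w_p(\gamma)\le w$.

\subsection{Finite $p$}\label{sec:finite}
Set $r=k\delta^{1-1/p}$, so that $r\ge w$ and $w^p=\delta r^p$. At the length $r$, moving a small extra mass and leaving it behind have comparable effects on $\Pi$. We cut $\gamma$ into local pieces and reproduce each piece on the samples. The sampling error of a piece is paid for in cost if its edges are shorter than $r$, and in mass otherwise. The idea of splitting an optimal plan and sampling the pieces separately is due to \citet{SH}, who used it for unbounded supports. On each piece we use the following known bound.

\begin{fact}[\citealp{MNW,HSM}; see Equation~(3.1) of \citealp{SH}]\label{fact:ot}
Let $1\le p<\infty$, and let $\mu',\nu'$ be distributions on the unit ball of $\mathbb{R}^d$. Their empirical distributions on $L\ge1$ samples satisfy $\E|W_p^p(\mu'_L,\nu'_L)-W_p^p(\mu',\nu')|\le C_{d,p}L^{-\beta}$. If $d=2\min\{p,2\}$, the bound has an additional factor $\log(L+1)$.
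\end{fact}

\paragraph{The pieces.} Let $s_0$ and $s_1$ be the largest integer powers of two not exceeding $w$ and $r$, respectively. Assign each pair $(x,y)$ to the half-open dyadic cube $Q$ that contains $(x+y)/2$ and whose side $s_Q$ is the least power of two that is at least $\max\{s_0,|x-y|\}$. Let $\gamma_Q$ be the restriction of $\gamma$ to the pairs assigned to $Q$. Let $m_Q$ be its mass, and let $v_Q=\int|x-y|^p\,d\gamma_Q$. Denote by $\Q$ the finite set of cubes with $m_Q>0$. If $s_Q>s_0$, then $v_Q\ge m_Q(s_Q/2)^p$. Therefore,
\begin{equation}\label{eq:budget}
\sum_{Q\in\Q}v_Q\le w^p,\qquad \sum_{Q\in\Q}m_Qs_Q^p\lesssim w^p.
\end{equation}
The cubes of $\Q$ may be nested. However, an optimal plan has no short edge near the midpoint of a long one. In Appendix~\ref{app:upper} we use this classical shortening principle, which also appears in the analysis of \citet{KW}, to prove the following lemma.

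\begin{lemma}\label{lem:pack}
If $p>1$ or $\mu=\nu$, then $\sum_{Q\in\Q}s_Q^d\lesssim1$.
\end{lemma}

Let $\mu_Q$ and $\nu_Q$ be the marginals of $\gamma_Q/m_Q$. Both are supported within distance $s_Q/2$ of $Q$. We have $\mu=\sum_Qm_Q\mu_Q+\delta\mu_*$ and $\nu=\sum_Qm_Q\nu_Q+\delta\nu_*$ for some distributions $\mu_*,\nu_*$. Generate each sample point by first drawing a \emph{label} in $\Q\cup\{*\}$ and then drawing from the corresponding component. Let $N_Q$ and $N_Q'$ count the label $Q$ in the two samples, and let $N_*$ count the label $*$ in the first. Define
\[
L_Q=\min\{N_Q,\,N_Q',\,\lfloor nm_Q\rfloor\},\qquad e_Q=n^{-\beta}m_Q^{1-\beta}.
\]
Then
\begin{equation}\label{eq:surplus}
\E(N_Q-L_Q)/n\lesssim e_Q.
\end{equation}
Indeed, if $nm_Q\le1$, the left side is at most $m_Q\le e_Q$. Otherwise, $N_Q-L_Q\le|N_Q-N_Q'|+|N_Q-nm_Q|+1$ has expectation $O(\sqrt{nm_Q})$, and $\beta\le1/2$.

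We build a partial plan between $\mu_n$ and $\nu_n$ in three steps. We call $w_p^p$ the \emph{$p$-cost} of a plan.

\paragraph{Step 1: matching inside the pieces.} For each $Q\in\Q$, optimally match the first $L_Q$ points with label $Q$ in one sample to the first $L_Q$ such points in the other. Give each edge mass $1/n$, and let $V_Q$ be the $p$-cost of this matching. Given all labels, these points are independent samples from $\mu_Q$ and $\nu_Q$. Also, $(L_Q/n)W_p^p(\mu_Q,\nu_Q)\le v_Q$, because $L_Q\le nm_Q$. Fact~\ref{fact:ot}, rescaled to a ball of radius $O(s_Q)$, gives
\begin{equation}\label{eq:piece}
\E(V_Q-v_Q)_+\lesssim\ell\,s_Q^p\,\E L_Q^{1-\beta}/n\le\ell\,s_Q^pe_Q.
\end{equation}

\paragraph{Step 2: thinning the long pieces.} If $s_Q>r$, multiply the matching of $Q$ by $\min\{1,v_Q/V_Q\}$. Its $p$-cost is now at most $v_Q$. The mass removed is at most
\[
m_Q(V_Q-v_Q)_+/v_Q\le(2/s_Q)^p(V_Q-v_Q)_+ .
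\]
By~\eqref{eq:surplus} and~\eqref{eq:piece}, the untransported mass of $\mu_n$ with label $Q$ has expectation $O(\ell e_Q)$.

\paragraph{Step 3: matching the remainder of the short pieces.} Here we use the standard hierarchical matching, as in \citet{FG} and \citet{RSZ}, but apply it to the labels. For $t=s_0,2s_0,\dots,s_1$ in this order, and for each dyadic cube $P$ of side $t$, consider the unmatched points whose label is a cube contained in $P$. Match as many of them as possible across the two samples. The new edges have length $O(t)$.

After $P$ is processed, the points that remain unmatched among these have total mass
\[
\mathrm{Exc}(P)=\frac1n\Big|\sum_{Q\in\Q,\ Q\subseteq P}(N_Q-N_Q')\Big|.
\]
We have $\E\,\mathrm{Exc}(P)\le(2\sum_{Q\subseteq P}m_Q/n)^{1/2}$. Only $O(t^{-d})$ cubes of side $t$ meet the convex hull of $\X$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:exc}
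\sum_{P\text{ of side }t}\E\,\mathrm{Exc}(P)\lesssim(nt^d)^{-1/2}.
\end{equation}
The mass matched at $P$ is at most $(N_P-L_P)/n$ plus the total excess of the children of $P$. The first term is absent if $P\notin\Q$, and the second is absent if $t=s_0$.

\paragraph{Combining the steps.} By~\eqref{eq:budget}--\eqref{eq:exc} and $\E|N_*/n-\delta|\le n^{-1/2}$, the resulting plan leaves mass at most $\delta+A$ and has $p$-cost at most $w^p+B$, where $A,B\ge0$ satisfy
\[
\E A\lesssim n^{-1/2}+(nr^d)^{-1/2}+\ell\sum_{s_Q>r}e_Q,\qquad
\E B\lesssim\ell\sum_{s_Q\le r}s_Q^pe_Q+\sum_{t}t^p(nt^d)^{-1/2}.
\]
Here $t$ ranges over the powers of two in $[s_0,s_1]$. Since $(w^p+B)^{1/p}/k\le\delta(1+B/w^p)=\delta+B/r^p$, Equation~\eqref{eq:plan} yields $\hP\le\delta+A+B/r^p$. Thus $\E\hP-\delta\lesssim n^{-1/2}+S_1+\ell S_2$, where
\[
S_1=\sum_t(t/r)^p(nt^d)^{-1/2},\qquad S_2=\sum_{Q\in\Q}\min\{1,(s_Q/r)^p\}\,e_Q.
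\]

The sum $S_1$ is geometric with ratio $2^{p-d/2}$ and has $O(\log(en))$ terms. Its last term is of order $(nr^d)^{-1/2}=\delta(\bn\delta^{q+2})^{-1/2}$. Its first term is of order $\delta(\bn\delta^d)^{-1/2}\le\delta(\bn\delta^D)^{-\beta}$. Hence $S_1\lesssim\ell\,\rate(\delta)$.

For $S_2$, let $\omega(s)=\min\{1,(s/r)^p\}\,s^{-p(1-\beta)-d\beta}$. This function equals $r^{-p}s^{\beta(p-d)}$ for $s\le r$ and decreases for $s\ge r$. By H\"older's inequality, Equation~\eqref{eq:budget}, and Lemma~\ref{lem:pack},
\begin{align*}
S_2=n^{-\beta}\sum_Q\omega(s_Q)(m_Qs_Q^p)^{1-\beta}(s_Q^d)^{\beta}
&\lesssim n^{-\beta}w^{p(1-\beta)}r^{-p}\max\{w^{\beta(p-d)},r^{\beta(p-d)}\}\\
&=\delta\max\{(nw^d)^{-\beta},(n\delta r^d)^{-\beta}\}=\delta(\bn\delta^D)^{-\beta}.
\end{align*}
This proves Lemma~\ref{lem:bias} for $p<\infty$.\qed

\subsection{The Case $p=\infty$}\label{sec:infty}
Fact~\ref{fact:ot} is not available here, so we work with the sets that obstruct a matching. For $S\subset\mathbb{R}^d$, let $S^t$ be the set of points at distance at most $t$ from $S$. Put
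\[
h=k\,\rate(\delta)\le w,\qquad H=w^{-d}(w/h)^{(d-1)/2}.
\]
By~\eqref{eq:rate}, $\bn\delta^{d+2}=(\delta/\rate(\delta))^{(d+3)/2}$. Therefore,
\begin{equation}\label{eq:H}
H/n=(\bn\delta^d)^{-1}\big(\delta/\rate(\delta)\big)^{(d-1)/2}=\rate(\delta)^2.
\end{equation}
Describing a set on a grid of side $h$ takes about $h^{-d}$ bits. The next lemma says that $O(H)$ bits suffice if only its $w$-neighborhood matters. It is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:sets}
There is a family $\mathcal A$ of closed sets such that every finite $S\subseteq\X$ admits $A\in\mathcal A$ with $S\subseteq A$ and $A^w\subseteq S^{w+h}$. If $d\ge2$, then $\log|\mathcal A|\lesssim H$. If $d=1$, then every $A\in\mathcal A$ is a union of $O(H)$ intervals.
\end{lemma}

Take a maximum matching between the two samples that uses only edges of length at most $w+h$. By the deficiency form of Hall's theorem, it leaves mass $U=\mu_n(S)-\nu_n(S^{w+h})$ for some finite $S\subseteq\X$. Let $A$ be the set given by Lemma~\ref{lem:sets}. Since $w_\infty(\gamma)\le w$, we have $\mu(A)\le\nu(A^w)+\delta$. Hence
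\[
U\le\mu_n(A)-\nu_n(A^w)\le\delta+Y,\qquad
Y=\sup_{A\in\mathcal A}|(\mu_n-\mu)(A)|+\sup_{A\in\mathcal A}|(\nu_n-\nu)(A^w)|.
\]
For $d\ge2$, Hoeffding's inequality and a union bound give $\E Y\lesssim\sqrt{H/n}$. For $d=1$, the same bound holds because unions of $J$ intervals have VC dimension $2J$, and a class of VC dimension $V$ has expected uniform deviation $O(\sqrt{V/n})$ \citep[Theorem~8.3.23]{Vershynin}. By~\eqref{eq:plan} and~\eqref{eq:H},
\[
\E\hP\le\delta+h/k+\E Y\le\delta+C\,\rate(\delta).
\]
This completes the proof of Lemma~\ref{lem:bias}.\qed

\section{Optimality of the Rates}\label{sec:lower}
In this section, $\X$ is the ball of diameter $1$ centered at the origin. Let $\mathcal P_\delta$ be the set of pairs of distributions on $\X$ with $\delta\le\Pi(\mu,\nu)\le2\delta$.

\begin{theorem}\label{thm:lower}
There is $\delta_0>0$, depending only on $d,p,k_0$, such that the following hold whenever $\rho\le\delta\le\delta_0$.
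\begin{itemize}
\item[(a)] $\sup_{\mathcal P_\delta}\E|\hP-\Pi(\mu,\nu)|\gtrsim\rate(\delta)$.
\item[(b)] Every estimator $\widetilde\Pi$ based on the two samples, even one that is also given $\nu$, satisfies
\[
\sup_{\mathcal P_\delta}\E|\widetilde\Pi-\Pi(\mu,\nu)|\gtrsim\max\big\{n^{-1/2},\ \rate(\delta)/\log(en)\big\}.
\]
\end{itemize}
\end{theorem}

As in the Wasserstein lower bounds of \citet{NWR} and \citet{KW}, we reduce to a problem on a finite alphabet. \citet{KW} also use isolated atoms and translations to prescribe the separation. In our construction, one isolated edge absorbs the trade-off between mass and cost. This makes $\Pi$ an exact function of an $\ell_1$-norm.

A \emph{test family} is specified by a set $\Lambda$ of $2N$ points grouped into pairs $\{x_i^+,x_i^-\}$, a shift $s\ge0$, masses $m,b\in(0,1/2]$, and three further points $\xi,\zeta,o$. On $\Lambda^*=\Lambda\cup\{\xi,o\}$, define $T$ by $Tx=x+s\mathbf e_1$ for $x\in\Lambda$, $T\xi=\zeta$, and $To=o$. Write $[x]$ for a unit mass at $x$. For $\theta\in[-1,1]^N$, let
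\[
\mu^\theta=\frac m{2N}\sum_{i=1}^N\big((1+\theta_i)[x_i^+]+(1-\theta_i)[x_i^-]\big)+b[\xi]+(1-m-b)[o],
\]
and let $\nu$ be the image of $\mu^0$ under $T$. The \emph{mismatch} of distributions $\mu'$ on $\Lambda^*$ and $\nu'$ on $T\Lambda^*$ is
\[
\tau(\mu',\nu')=\sum_{x\in\Lambda}(\mu'(x)-\nu'(Tx))_+,\qquad\text{so that}\qquad \tau(\mu^\theta,\nu)=\frac m{2N}\sum_i|\theta_i|.
\]

\begin{lemma}\label{lem:family}
Let $\rho\le\delta\le\delta_0$ and $\Delta\in\{n^{-1/2},\rate(\delta)\}$. There are a test family in $\X$, numbers $\lambda>0$ and $\eta\in(0,\delta]$, and a function $G$ on $[0,\eta]$ with $G(0)=\delta$ and $c\le G'\le1$, such that:
\begin{itemize}
\item[(i)] $N\lesssim nm$ and $\lambda\sqrt{mN/n}\asymp\Delta\lesssim\eta$. For $\Delta=n^{-1/2}$, one can take $N=1$.
\item[(ii)] $\Pi(\mu^\theta,\nu)=G(\lambda\tau(\mu^\theta,\nu))$ whenever $\lambda\tau(\mu^\theta,\nu)\le\eta$. In particular, these pairs lie in $\mathcal P_\delta$.
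\item[(iii)] For samples from $(\mu^0,\nu)$, we have $|\hP-\delta|\ge c\,(\min\{\eta,\lambda\tau(\mu_n,\nu_n)\}-F)$, where $F\ge0$ and $\E F\lesssim n^{-1/2}$.
\end{itemize}
\end{lemma}

Sampling creates a mismatch of order $\sqrt{mN/n}$, so (iii) leads to part~(a) of the theorem. By~(ii), estimating $\Pi$ is as hard as estimating $\sum_i|\theta_i|$, which leads to part~(b). Appendix~\ref{app:lower} contains the proofs of the lemma and the theorem.

\section{Relation to Other Distances}
\paragraph{L\'evy-Prokhorov distance.} The distance $\Pi_{\infty,1}$ equals the L\'evy-Prokhorov distance $\pi$ \citep[Lemma~4.1]{RSZ}. Since $p=\infty$ is never critical, Theorem~\ref{thm:upper} gives, in every dimension and for all $\mu,\nu$ on $\X$,
\[
\E|\pi(\mu_n,\nu_n)-\pi(\mu,\nu)|\le C_d\min\Big\{n^{-\frac1{d+2}},\ n^{-\frac2{d+3}}\,\pi(\mu,\nu)^{-\frac{d+1}{d+3}}\Big\}.
\]
By Theorem~\ref{thm:lower}, all three exponents are optimal.

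\paragraph{$p$-Wasserstein distance.} Let $k$ be constant. For $d>2p$, the rate $\rate(\delta)$ has the same form as the rate found for $W_p$ by \citet{KW}. They also discovered the transition at $p=d$ that reappears in Table~\ref{tab}. For $d<2p$, their rate contains the term $n^{-1/2}\delta^{1-p}$. For RPW this term becomes $n^{-1/2}\delta^{-q/2}$, where $q/2=\frac d{2p}(p-1)$ stays below $d/2$ for all $p<\infty$. Thus the statistical advantage of RPW for large $p$ persists for separated distributions.

\section{Conclusion}
We determined how the error of the empirical RPW distance depends on the distance being estimated. For $p>1$, the rate of \citet{RSZ} is attained only by pairs whose distance is comparable to that rate, up to logarithms in the critical cases. Every fixed pair of distinct distributions enjoys a polynomially faster rate.

Two logarithmic gaps remain in our bounds. One is the factor $\ell$ in the critical cases. The other is the factor $\log n$ between the error of the empirical distance and the lower bound for arbitrary estimators.

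\begin{thebibliography}{99}
\bibitem[Bronshtein(1976)]{Bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
\bibitem[Cai and Low(2011)]{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Chizat et~al.(2020)]{Chizat} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. In \emph{NeurIPS}, 2020.
\bibitem[del Barrio and Matr\'an(2013)]{dBM} E.~del Barrio and C.~Matr\'an. The empirical cost of optimal incomplete transportation. \emph{Ann. Probab.}, 41, 2013.
\bibitem[Dudley(1969)]{Dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem[Fournier and Guillin(2015)]{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.
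\bibitem[Hundrieser et~al.(2024)]{HSM} S.~Hundrieser, T.~Staudt, and A.~Munk. Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 60, 2024. arXiv:2202.10434.
\bibitem[Jog(2020)]{Jog} V.~Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568, 2020.
\bibitem[Kato and Wang(2026)]{KW} K.~Kato and B.~Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.
\bibitem[Lepski et~al.(1999)]{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Manole and Niles-Weed(2024)]{MNW} T.~Manole and J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.}, 34, 2024.
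\bibitem[Niles-Weed and Rigollet(2022)]{NWR} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.
\bibitem[Raghvendra et~al.(2024)]{RSZ} S.~Raghvendra, P.~Shirzadian, and K.~Zhang. A new robust partial $p$-Wasserstein-based metric for comparing distributions. In \emph{ICML}, 2024. arXiv:2405.03664.
\bibitem[Staudt and Hundrieser(2024)]{SH} T.~Staudt and S.~Hundrieser. Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499, version of July 2024.
\bibitem[Vershynin(2018)]{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Villani(2009)]{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Missing Proofs and Details}

\subsection{Missing Proofs of Section~\ref{sec:basic}}\label{app:basic}
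\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Changing one of the $2n$ sample points changes $\hP$ by at most $1/n$. The variance and tail bounds are then the Efron--Stein and McDiarmid inequalities for bounded differences.

Let $z$ be a median of $\hP$. The variance bound gives $z\le\E\hP+n^{-1/2}$. A pair of distributions has RPW distance at most $z$ exactly when it admits a partial plan of mass at least $1-z$ and cost at most $kz$. These conditions are preserved under mixtures and weak limits of plans. As $\X$ is compact, the set of such pairs is convex and weakly closed. It therefore contains the conditional mean
\[
(\bar\mu,\bar\nu)=\E\big[(\mu_n,\nu_n)\ \big|\ \hP\le z\big].
\]
The conditioning event has probability at least $1/2$. So for every Borel set $A$,
\[
|\bar\mu(A)-\mu(A)|\le2\,\E|\mu_n(A)-\mu(A)|\le n^{-1/2},
\]
and the same holds for $\bar\nu$. The Lipschitz property now gives $\Pi(\mu,\nu)\le z+2n^{-1/2}$. The argument is unchanged if $\mu_n$ is replaced by $\mu$.
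\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:pack}]
The cubes of side $s_0$ are disjoint and meet the convex hull of $\X$, so they contribute $O(1)$. If $\mu=\nu$, then $\gamma$ has cost zero and there are no other cubes.

Suppose $p>1$, and fix $a\in(0,1)$ with $2(1/2+a)^p<1$. The plan $\gamma$ is an optimal coupling of its own marginals. Hence its support is cyclically monotone \citep[Theorem~5.10]{Villani}. In particular, any two pairs $(x,y)$ and $(x',y')$ in the support satisfy
\begin{equation}\label{eq:mono}
|x-y|^p+|x'-y'|^p\le|x-y'|^p+|x'-y|^p.
\end{equation}
For each $Q\in\Q$ with $s_Q>s_0$, choose a pair $(x_Q,y_Q)$ in the support that is assigned to $Q$. Then $s_Q/2<|x_Q-y_Q|\le s_Q$. Let $z_Q\in Q$ be its midpoint, and let $B_Q$ be the ball of radius $as_Q/8$ around $z_Q$.

Suppose that $B_Q$ meets $B_{Q'}$ and $s_{Q'}\le as_Q/2$. Then $x_{Q'}$ and $y_{Q'}$ are within distance $as_Q/4+s_{Q'}/2\le a|x_Q-y_Q|$ of $z_Q$. For these two pairs, the right side of~\eqref{eq:mono} is at most $2(1/2+a)^p|x_Q-y_Q|^p<|x_Q-y_Q|^p$, a contradiction.

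Thus the balls containing a given point come from $O(1)$ different side lengths. For each side length there are $O(1)$ of them, since $z_Q\in Q$. All the balls lie in a common ball of radius $2$. Comparing volumes proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Partition $\X$ into $O(w^{-d})$ cells, each contained in a ball of radius $w/2$. If $d=1$, let $A$ be the union, over all cells, of the convex hull of the part of $S$ in that cell. Each of these intervals has length at most $w$, so $A^w=S^w$.

Let $d\ge2$. Neighborhoods commute with finite unions. It therefore suffices to find, for each cell, a family of size $\exp(O((w/h)^{(d-1)/2}))$ that serves the nonempty finite subsets of that cell. We then let $\mathcal A$ consist of all unions of at most one set per cell.

Fix a cell and move the center of its ball to the origin. For $|x|\le w/2$, define
\[
f_x(u)=x\cdot u+\sqrt{(w^2-|x|^2)|u|^2+(x\cdot u)^2},\qquad u\in\mathbb{R}^d.
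\]
For a unit vector $u$ and $t\ge0$, we have $|tu-x|\le w$ if and only if $t\le f_x(u)$. With $f_S=\max_{x\in S}f_x$, this gives
\begin{equation}\label{eq:star}
S^w=\{tu : |u|=1,\ 0\le t\le f_S(u)\}.
\end{equation}
Each $f_x$ is a linear function plus a norm. So $f_S$ is convex and positively homogeneous, and it is the support function of a compact convex subset of the ball of radius $3w/2$.

By the theorem of \citet{Bronshtein}, for $d\ge2$ and $0<\varepsilon\le1$, the compact convex subsets of the unit ball have an $\varepsilon$-net of size $\exp(C_d\varepsilon^{-(d-1)/2})$ in the Hausdorff distance. That distance equals the uniform distance between support functions on the unit sphere. Hence the sets $S$ fall into $\exp(O((w/h)^{(d-1)/2}))$ classes such that, within a class, $|f_S-f_{S'}|\le h$ on the sphere. By~\eqref{eq:star}, $(S')^w\subseteq S^{w+h}$ whenever $S$ and $S'$ are in the same class.

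For each class, let $A$ be the closure of the union of its members. Let $S$ be any member. Then $S\subseteq A$. Also, $A^w$ lies in the closure of the union of the sets $(S')^w$, and hence in the closed set $S^{w+h}$.
\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:lower}}\label{app:lower}
In all constructions, $\Lambda\subset[0,a]^d$ with $a=1/(10\sqrt d)$. We set $\xi=0.3\,\mathbf e_1$ and $o=-0.3\,\mathbf e_1$, and the shift will satisfy $s\le a/10$.

\begin{proof}[Proof of Lemma~\ref{lem:family} for $p<\infty$]
Let $\kappa=a/(10k_0)$. In this proof, put
\[
r=\kappa k\delta^{1-1/p}\le a/10,\qquad \zeta=\xi+r\mathbf e_1,\qquad
\phi(\varepsilon)=\varepsilon+(k\varepsilon/r)^p=\varepsilon+\kappa^{-p}\delta(\varepsilon/\delta)^p.
\]
Then $1\le\phi'\le C$ on $[0,2\delta]$, and $3\delta\le\phi(\delta)\le1/2$ if $\delta_0$ is small. Take $\eta=\delta$ and $G(y)=\phi^{-1}(\phi(\delta)+y)$.

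\emph{The configurations.} The set $\Lambda$ lies in $h\mathbb Z^d\cap[0,a]^d$, and $x_i^+-x_i^-=h\mathbf e_d$. We use two types.
\begin{itemize}
\item Type I: $s=0$ and $0<h\le r$.
\item Type II: $p>2$, $d\ge2$, $0<h\le s\le r/2$, and $m(s/r)^p\le\delta$. Here we use only points in the slabs $\{4js\le x_1\le4js+s\}$, $j\in\mathbb Z$.
\end{itemize}
Both types allow $N\asymp h^{-d}$ disjoint pairs. Set
\[
\lambda=\frac{(s^2+h^2)^{p/2}-s^p}{r^p},\qquad b=\phi(\delta)-m(s/r)^p\in[2\delta,1/2].
\]

\emph{A dual inequality.} We claim that some $u:\Lambda^*\to[0,1]$ with $u(x_i^+)=u(x_i^-)$ for all $i$ satisfies
\begin{equation}\label{eq:dual}
\min\Big\{1,\frac{|x-Tx'|^p}{r^p}\Big\}\ge\frac{|x-Tx|^p}{r^p}+u(x')-u(x)+\lambda\,\mathbf 1\{x\in\Lambda,\ x'\ne x\}
\end{equation}
for all $x,x'\in\Lambda^*$. If $x=x'$, this is an equality. If $x\ne x'$ and one of them is $\xi$ or $o$, the left side equals $1$. For Type~I, distinct points of $\Lambda$ are at distance at least $h$, so $u=0$ works.

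For Type~II, let $g=ps(s^2+h^2)^{p/2-1}$. Define $u(x)=g\,(x_1-4js)/r^p$ on the $j$th slab, and $u(\xi)=u(o)=gs/r^p$. Since $h\le s$ and $1+p/2\le2^{p/2}$,
\[
(s^2+h^2)^{p/2}+gs\le2^{p/2}(1+p/2)s^p\le(2s)^p\le r^p.
\]
So the right side of~\eqref{eq:dual} is at most $(2s/r)^p\le1$ for $x\in\Lambda$. It is also at most $1$ for $x\in\{\xi,o\}$, where $u$ is maximal. If $x,x'\in\Lambda$ lie in different slabs, then $|x-Tx'|\ge2s$, and~\eqref{eq:dual} follows. Finally, let $x\ne x'$ lie in the same slab, and put $v=x'-x$, so that $|v|\ge h$. The tangent to the convex function $t\mapsto t^{p/2}$ at $s^2+h^2$ gives
\[
|x-Tx'|^p=(s^2+2sv_1+|v|^2)^{p/2}\ge(s^2+h^2)^{p/2}+gv_1.
\]
The last expression is $r^p$ times the right side of~\eqref{eq:dual}. This proves the claim.

\emph{Properties (ii) and (iii).} Let $\mu'$ and $\nu'$ be distributions on $\Lambda^*$ and $T\Lambda^*$, and let $\varepsilon=\Pi(\mu',\nu')$. Complete a plan of mass $1-\varepsilon$ and cost at most $k\varepsilon$ to a coupling. Integrating~\eqref{eq:dual} against this coupling gives
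\begin{equation}\label{eq:dual2}
\phi(\Pi(\mu',\nu'))\ge\Psi(\mu',\nu')+\lambda\tau(\mu',\nu'),
\end{equation}
where
\[
\Psi(\mu',\nu')=\sum_{x\in\Lambda^*}\Big(\mu'(x)\frac{|x-Tx|^p}{r^p}+u(x)\big(\nu'(Tx)-\mu'(x)\big)\Big).
\]
Since $u$ is constant on each pair, $\Psi(\mu^\theta,\nu)=m(s/r)^p+b=\phi(\delta)$. For samples from $(\mu^0,\nu)$, let $F=|\Psi(\mu_n,\nu_n)-\phi(\delta)|$. As $\Psi$ is linear with coefficients in $[-1,1]$, we have $\E F\le2n^{-1/2}$. Put $y=\min\{\eta,\lambda\tau(\mu_n,\nu_n)\}-F$. If $y>0$, then~\eqref{eq:dual2} gives $\hP\ge G(y)\ge\delta+cy$. This proves~(iii).

Now let $\tau=\tau(\mu^\theta,\nu)$ satisfy $\lambda\tau\le\delta$, and put $\varepsilon=G(\lambda\tau)\le2\delta\le b$. By~\eqref{eq:dual2}, $\Pi(\mu^\theta,\nu)\ge\varepsilon$. For the reverse inequality, send as much mass as possible from each $x\in\Lambda$ to $Tx$, and send the rest to the image of the partner of $x$. Keep the mass at $o$ in place, and send $b-\varepsilon$ from $\xi$ to $\zeta$. This plan leaves mass $\varepsilon$, and its $p$-cost is
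\[
ms^p+\lambda\tau r^p+(b-\varepsilon)r^p=r^p(\phi(\varepsilon)-\varepsilon)=(k\varepsilon)^p.
\]
This proves~(ii).

\emph{Property (i).} By~\eqref{eq:facts}, $\Delta\lesssim\eta$. For $\Delta=n^{-1/2}$, use Type~I with $h=r$, $m=1/2$, and $N=1$. For $\Delta=\rate(\delta)$, take $N\asymp h^{-d}$ and realize the larger of the two terms in~\eqref{eq:rate}, as follows. If $\beta=1/2$, then $D\le q+2$ and the first term is the larger one. So the second term is needed only when $\beta=\min\{p,2\}/d<1/2$.
\begin{itemize}
\item \emph{First term.} Use Type~I with $h=r$ and $m=1/2$. Then $\lambda=1$ and $N/n\asymp(\bn\delta^q)^{-1}\le1$. Hence $\lambda\sqrt{mN/n}\asymp\delta(\bn\delta^{q+2})^{-1/2}$.
\item \emph{Second term, $p\le2$.} Here $D=d$. Use Type~I with $m=1/2$ and $h=\kappa n^{-1/d}\le\kappa k\delta\le r$. Then $N\asymp n$ and $\lambda=(h/r)^p=\delta(\bn\delta^d)^{-p/d}$.
\item \emph{Second term, $p>2$.} Use Type~II with $m=1/2$ if $p\le d$ and $m=\delta$ if $p>d$, and with
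\[
s=\tfrac r2(\delta/m)^{1/p},\qquad h=s\,(\bn\delta^D)^{-1/d}.
\]
Then $nms^d\asymp\bn\delta^dm^{1-d/p}\asymp\bn\delta^D$, so $N\asymp nm$. Therefore,
\[
\lambda\sqrt{mN/n}\asymp m\lambda\asymp m(s/r)^p(h/s)^2\asymp\delta(\bn\delta^D)^{-2/d}.\qedhere
\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family} for $p=\infty$]
Take $\delta_0\le a/(10k_0)$, $\zeta=0.4\,\mathbf e_1$, $m=1/2$, $b=\delta$, $\lambda=1$, $G(y)=\delta+y$, and
\[
s=k\delta,\qquad \eta=\rate(\delta)/3,\qquad h=s\sqrt{\rate(\delta)/\delta}\le s.
\]
Let $\Lambda$ be a subset of $(4s\mathbb Z\times h\mathbb Z^{d-1})\cap[0,a]^d$ of even size, paired arbitrarily. For $\Delta=n^{-1/2}$, take $N=1$. For $\Delta=\rate(\delta)$, take $N\asymp s^{-1}h^{1-d}$, which equals $n\rate(\delta)^2$ by~\eqref{eq:H}. Together with~\eqref{eq:facts}, this gives~(i).

For distinct $x,x'\in\Lambda$,
\[
|x-Tx'|\ge\sqrt{s^2+h^2}>s+h^2/(3s)=k(\delta+\eta).
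\]
So the only pairs in $\Lambda^*\times T\Lambda^*$ at distance at most $k(\delta+\eta)$ are the pairs $(x,Tx)$ with $x\ne\xi$. A plan between $\mu'$ and $\nu'$ that uses only these pairs leaves mass at least $\mu'(\xi)+\tau(\mu',\nu')$. Hence
\[
\Pi(\mu',\nu')\ge\min\{\delta+\eta,\ \mu'(\xi)+\tau(\mu',\nu')\}.
\]
This gives~(iii) with $F=|\mu_n(\xi)-\delta|$, and it gives the lower bound in~(ii). For the upper bound in~(ii), the largest plan between $\mu^\theta$ and $\nu$ on these pairs leaves mass $\delta+\tau(\mu^\theta,\nu)$ and has cost at most $k\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove (b) first. We use the following result of \citet{LNS}; see also Lemma~1 of \citet{CL}. There is an absolute constant $c_0>0$ such that, for every integer $K\ge1$, two distributions $\pi_0,\pi_1$ on $[-1,1]$ have equal moments up to order $K$ and satisfy $\int|t|\,d\pi_1-\int|t|\,d\pi_0\ge c_0/K$.

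Take either family from Lemma~\ref{lem:family}, and let $M=c_1\sqrt{N/(nm)}$. By~(i), we can choose the constant $c_1\le1/2$ so that $M\le1$ and $\lambda mM\le\eta$. Then (ii) applies to every $\theta\in[-M,M]^N$, and $\lambda mM\asymp\Delta$. Let $K=\lceil\log_2(4N)\rceil$. Under prior $j\in\{0,1\}$, let the variables $\theta_i/M$ be i.i.d.\ with law $\pi_j$. Neither $\nu$ nor its sample depends on $\theta$.

For each point of the first sample, reveal which pair it lies in, or whether it is $\xi$ or $o$. The law of this information does not depend on $\theta$. If pair $i$ receives $n_i$ points, then their signs $z_1,\dots,z_{n_i}$ are independent with mean $\theta_i$. Under prior $j$, different pairs are conditionally independent. The signs in pair $i$ have density
\[
\sum_{I\subseteq\{1,\dots,n_i\}}M^{|I|}\Big(\int t^{|I|}\,d\pi_j\Big)\prod_{l\in I}z_l
\]
with respect to the uniform distribution on $\{\pm1\}^{n_i}$. By Parseval's identity, the total variation distance between these two laws is at most $(\sum_{l>K}\binom{n_i}{l}M^{2l})^{1/2}$. Also, $\E\binom{n_i}{l}M^{2l}\le(nmM^2/N)^l\le4^{-l}$. By Jensen's inequality, each pair contributes at most $2^{-K}/\sqrt3$ in expectation. So the laws of the data under the two priors are within total variation $N2^{-K}\le1/4$.

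The variable $\sum_i|\theta_i|/(NM)$ has variance at most $1/N$, and its means under the two priors differ by at least $c_0/K$. Suppose $N$ exceeds a sufficiently large absolute constant $N_0$. By Chebyshev's inequality, under each prior this variable is within $c_0/(4K)$ of its mean with probability at least $7/8$. By~(ii), there are $y$ and $g\gtrsim\Delta/K$ such that $\Pi(\mu^\theta,\nu)\le y-g$ on the first of these events and $\Pi(\mu^\theta,\nu)\ge y+g$ on the second. The two error probabilities of the test that compares $\widetilde\Pi$ with $y$ sum to at least $3/4$. Hence, under one of the priors, $|\widetilde\Pi-\Pi(\mu^\theta,\nu)|\ge g$ with probability at least $1/4$.

If $N\le N_0$, compare $\theta=0$ with $\theta=(M,0,\dots,0)$ instead. The same computation, with $K=0$ and a single pair, bounds the total variation by $1/\sqrt3$. The two values of $\Pi$ differ by $\Omega(\Delta)$, so the same test shows that the risk is $\Omega(\Delta)$.

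In both cases the risk is $\Omega(\Delta/\log(eN))$. We have $N\lesssim n$ always, and $N=1$ when $\Delta=n^{-1/2}$. This proves~(b).

For (a), take the family with $\Delta=\rate(\delta)$ and sample from $(\mu^0,\nu)$. Put $v=nm/N\gtrsim1$. For $x\in\Lambda$, the variable $J_x=n(\mu_n(x)-\nu_n(Tx))$ is the difference of two independent binomial variables with parameters $n$ and $m/(2N)$. It is symmetric, with $\E J_x^2\asymp v$ and $\E J_x^4\lesssim v^2$. By H\"older's inequality, $\E(J_x)_+\gtrsim\sqrt v$. Therefore the mean and the $L^2$-norm of $\tau(\mu_n,\nu_n)=\sum_x(J_x)_+/n$ are both of order $\sqrt{mN/n}$. By the Paley--Zygmund inequality and~(i), we have $\min\{\eta,\lambda\tau(\mu_n,\nu_n)\}\gtrsim\rate(\delta)$ with probability bounded away from zero.

Let $\mathcal E$ be the supremum in~(a). Property~(iii) now gives $\mathcal E\ge c\,\rate(\delta)-Cn^{-1/2}$, and part~(b) gives $\mathcal E\gtrsim n^{-1/2}$. Together these imply $\mathcal E\gtrsim\rate(\delta)$.
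\end{proof}

\end{document}
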